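# On the Optimality of Posted Exit Prices in Dynamic Mechanism Design With Interdependent Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal contracts over a finite horizon with an agent who privately observes a Markov state and may exit in any period. A posted price, which depends only on the exit date, can induce any threshold exit rule. We ask whether the principal loses by relying on posted prices when her own payoff depends on the state in an arbitrary continuous way. The state is exogenous and stochastically monotone with full support, the agent's utility is monotone with increasing differences, participation is ex ante, and public lotteries are allowed.

First, posted prices are optimal among monotone history-dependent policies for every principal if and only if the state of surviving agents is stochastically monotone *backward* in time. Monotone likelihood ratios imply this condition, but first-order dominance does not. Second, suppose that only exit is at stake and that the agent's marginal value has positive slope. Then a lottery over posted prices matches the survival densities of any incentive-compatible mechanism up to an explicit factor, which cannot be lowered in general. In this case posted prices are optimal for every principal exactly when the states before the last period are independent. Third, under strict monotonicity conditions, a posted price that is optimal among all mechanisms retains no unprofitable state in any period that precedes a reachable interior threshold.

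**Keywords:** dynamic mechanism design · optimal stopping · posted prices · interdependent values · ironing

## 1 Introduction

Subscriptions, leases and insurance contracts usually allow the better-informed party to leave. Zhang and Zhu (2019) model such a relationship with two payments at exit. One depends on the agent's reports. The other, the *posted price*, depends only on the exit date. Under single crossing they derive the posted price from a threshold function $\eta$, and they reduce the principal's problem to the choice of $\eta$ and an allocation rule. The threshold depends on the date and on nothing that the agent has said.

We ask when this last restriction is harmless. If the two parties rank the states in the same way, the efficient exit rule already has threshold form. In the model of Zhang and Zhu, however, the true state enters the principal's utility, so the rankings may conflict. A flat-rate provider, for example, may lose money on both its lightest and its heaviest users.

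With a single exit decision the answer is classical. Every implementable rule is a mixture of thresholds, so a posted price is optimal whatever the principal wants. With several decisions, reports make many more rules implementable. We give three answers for exogenous, stochastically monotone states with full support, a monotone utility with increasing differences, and ex-ante participation.

The first concerns *monotone* policies, under which higher current or past reports lead to higher allocations and later exit. Proposition 1 gives a necessary and sufficient condition for every such policy to have the same outcome as a lottery over history-free threshold policies. Among surviving agents, a higher state today must indicate a stochastically higher state yesterday. Thus forward monotonicity makes thresholds implementable, and backward monotonicity makes them sufficient.

The second covers all incentive-compatible mechanisms, when only exit is at stake and the agent's marginal value has positive slope. Proposition 2 matches any mechanism by a lottery over posted prices, up to a factor $K_t\Gamma_t$ in the period-$t$ survival density. The factors do not multiply across periods, and an example shows that the bound is sharp. Corollary 2 deduces that posted prices suffice for every principal exactly when the states before the last period are independent.

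The third concerns a given principal. In a static problem she may optimally retain unprofitable states in order to keep the profitable states below them. Proposition 3 shows that this is never optimal if a later threshold is interior and reachable and the monotonicity assumptions hold strictly. When the efficient allocation separates the states at a positive rate, Proposition 4 gives an exact criterion: a threshold policy that uses this allocation and never forces early exit is optimal only if it is first best.

### 1.1 Related Work

Kruse and Strack (2015, 2019) show that, under single crossing, posted prices implement exactly the threshold stopping rules. They use this to maximize welfare without communication. Zhang and Zhu (2019, 2023) add allocations, endogenous states and several agents. Pavan, Segal and Toikka (2014) characterize dynamic implementability and show that monotonicity in all reports is sufficient for it. Our Lemma 1 restates results of Kruse and Strack and of Pavan, Segal and Toikka. Our concern is optimality when the efficient rule is not implementable, for which the static benchmark is due to Myerson (1981) and Riley and Zeckhauser (1983).

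Derman and Strauch (1966) replace any policy by a randomized Markov policy with the same marginals. Their replacement need not be monotone, and so need not be implementable. Proposition 1 determines when a monotone replacement exists. Gershkov et al. (2013) and Yang and Yang (2025) study monotone functions with given marginals in static problems.

Randomized and non-monotone contracts are known to help in two-period screening (Li and Shi 2025; Krähmer and Strausz 2016). Garrett, Pavan and Toikka (2018) study optimal dynamic contracts through perturbations that preserve incentives. Our perturbation borrows the idea of betting on a correlated signal from Crémer and McLean (1988) and Riordan and Sappington (1988). Here no outside signal exists, and the bet is on the agent's own exit date. The constant $\Gamma_t$ is the cross-ratio bound of Birkhoff (1957).

### 1.2 Organization

Sections 2 and 3 describe the environment and the principal's problem. Section 4 recalls how threshold policies are implemented. Section 5 compares their outcomes with those of other mechanisms. Section 6 studies optimality for a given principal and contains a case study. Section 7 concludes. Proofs are in the Appendix.

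## 2 Dynamic Environment

There are periods $t=1,\dots,T$, with $T\ge2$. The agent (he) privately observes a Markov chain $\theta_t\in[0,1]$. It has initial density $f_1$, transition densities $f_t(y|x)$ and distribution functions $F_t(y|x)$. Unlike in Zhang and Zhu (2019), allocations do not affect the chain. We write
$$(P_t\psi)(x)=\mathbb E[\psi(\theta_{t+1})\mid\theta_t=x].$$

In each period the agent sends a report. The mechanism then draws an allocation $a_t$ from a compact set $A_t\subset\mathbb R$, a bounded payment $p_t$ to the agent, and a decision $d_t\in\{0,1\}$. The draw is public, and its law is a Borel function of the current report and the public history of earlier reports and draws. The value $d_t=1$ means "continue", and $d_T=0$. The exit time is $\tau=\min\{t:d_t=0\}$.

Exit remains voluntary. The payments for stopping and for continuing can be set separately, so the agent can be made to prefer the recommended decision.

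## 3 Dynamic Principal-Agent Problem

In each period $t\le\tau$ the agent receives
$$u_t(\theta_t,a_t)+d_tv_t(\theta_t)+p_t .$$
The term $v_t$ is the value of staying net of any outside option, and it may be zero. Discounting is absorbed into these functions.

The principal (she) has a payoff of the same form, with $-p_t$ in place of $p_t$ and with arbitrary continuous utility functions. Let $s_t(\theta_t,a_t)+d_tw_t(\theta_t)$ be the sum of the two payoffs. We call $(s_t,w_t)_t$ the *objective*. It can be any collection of continuous functions.

A mechanism is *dynamic incentive-compatible* (DIC) if truthful reporting is optimal after every public history and for every current state. We sometimes describe a mechanism by menus. The revelation principle converts it into a DIC mechanism.

The participation constraint is ex ante, so a constant payment makes it bind. The principal therefore maximizes, over DIC mechanisms,
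$$J=\mathbb E\sum_{t\le\tau}\big[s_t(\theta_t,a_t)+d_tw_t(\theta_t)\big]=\sum_{t\le T}\int s_t\,d\mu_t+\sum_{t<T}\int_0^1 w_t\,g_t\,dx. \tag{1}$$
Here $\mu_t$ is the law of $(\theta_t,a_t)$ restricted to $\{\tau\ge t\}$. The *survival density* $g_t$ is the density of $\theta_t$ restricted to $\{\tau>t\}$. We call $(\mu_t,g_t)_t$ the *outcome*.

### 3.1 Main Assumptions

The following hold throughout.

**Assumption 1.** The densities $f_1$ and $f_t(y|x)$ are continuous and strictly positive on $[0,1]$ and $[0,1]^2$, and $\partial_xf_t$ is continuous.

**Assumption 2.** $F_t(y|x)$ is non-increasing in $x$.

**Assumption 3.** The function $u_t(x,a)$ and its derivative $\partial_1u_t$ in $x$ are continuous. This derivative is non-negative and non-decreasing in $a$. The function $v_t$ is $C^1$ and non-decreasing.

Hence $P_t$ maps bounded Borel functions to $C^1$ functions, and it preserves monotonicity.

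## 4 Implementability

**Definition 1.** A *monotone policy* consists of Borel maps $\alpha_t:[0,1]^t\to A_t$ and $d_t:[0,1]^t\to\{0,1\}$ that are non-decreasing in each coordinate, with $d_T=0$. It is a *threshold policy*, written $(\alpha,\eta)$, if $\alpha_t$ depends only on $\theta_t$ and $d_t=\mathbf 1\{\theta_t>\eta(t)\}$, where $\eta(t)\in[0,1]$ and $\eta(T)=1$.

A *lottery* over threshold policies draws one of them publicly before period 1.

Fix $(\alpha,\eta)$. Define the agent's spot rent and marginal value by
$$R_t(x)=\int_0^x\partial_1u_t(z,\alpha_t(z))\,dz,\qquad L_t=v_t+P_tR_{t+1}.$$
The *spot tariff* gives the report $r$ the allocation $\alpha_t(r)$ and the payment $R_t(r)-u_t(r,\alpha_t(r))$. Starting from $V_T=R_T$, put
$$N_t=v_t+P_tV_{t+1},\qquad c_t=N_t(\eta(t)),\qquad V_t=R_t+(N_t-c_t)^+. \tag{2}$$
The *posted-price mechanism* offers the spot tariff and charges $c_t$ for continuing past period $t$. Up to a constant, these charges amount to the terminal payment $\rho(\tau)=\sum_{j=\tau}^{T-1}c_j$.

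**Lemma 1.**

1. *The posted-price mechanism implements $(\alpha,\eta)$.*
2. *Suppose that a DIC mechanism for periods $t,\dots,T$ ignores earlier reports and gives the agent a bounded non-decreasing value $V_t(\theta_t)$. Then it can be preceded by any threshold policy in periods $1,\dots,t-1$ without violating DIC.*
3. *Every monotone policy is implemented by some DIC mechanism.*

*Proof.* See Appendix A.

## 5 Characterization of Posted-Price Outcomes

### 5.1 Monotone Policies

Let $\eta(j)<1$ for all $j<t$. Under the thresholds $\eta$, the density of $\theta_t$ restricted to $\{\tau\ge t\}$ is given by
$$b_1=f_1,\qquad b_t(y)=\int_{\eta(t-1)}^1b_{t-1}(x)f_t(y|x)\,dx .$$
It is positive and continuous. For $t\ge2$, the law of the previous state among survivors is
$$B^\eta_t(z|y)=\Pr(\theta_{t-1}\le z\mid\theta_t=y,\ \tau\ge t)=\frac1{b_t(y)}\int_{\eta(t-1)}^{z\vee\eta(t-1)}b_{t-1}(x)f_t(y|x)\,dx .$$

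Let $T^*$ be the last period with a decision to make. That is, $T^*=T-1$ if $A_T$ is a singleton, and $T^*=T$ otherwise.

**Definition 2.** The chain is *backward monotone* if $B^\eta_t(z|y)$ is non-increasing in $y$ for all $2\le t\le T^*$, all such $\eta$ and all $z$.

**Proposition 1.** *The following are equivalent.*

1. *The chain is backward monotone.*
2. *Every monotone policy has the same outcome as some lottery over threshold policies.*
3. *For every objective, some threshold policy is optimal among all monotone policies.*

*Proof.* See Appendix B.

The proof replaces the agent's previous state by a simulated one, drawn from $B^\eta_t(\cdot|\theta_t)$ with a random seed that is fixed at the outset. Backward monotonicity keeps the resulting policy monotone. Repeating this step removes the whole history.

**Corollary 1.** *Suppose that each $f_t$ has monotone likelihood ratios, that is, $f_t(y'|x)/f_t(y|x)$ is non-decreasing in $x$ for $y'>y$. Then statements 1–3 hold. They do not follow from Assumptions 1–3 alone.*

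*Proof.* The density of $B^\eta_t(\cdot|y')$ with respect to $B^\eta_t(\cdot|y)$ is proportional to $f_t(y'|x)/f_t(y|x)$. A non-decreasing likelihood ratio gives stochastic dominance.

For the second claim, let $T^*\ge2$, $f_1=1$ and $f_2(y|x)=1-\frac12(2x-1)\sin2\pi y$. Then
$$1-F_2(y|x)=1-y+\frac{(2x-1)(1-\cos2\pi y)}{4\pi}$$
is non-decreasing in $x$. With $\eta(1)=0$, however, $B_2^\eta(\frac12|y)=\frac12+\frac18\sin2\pi y$ is not monotone. ∎

### 5.2 All Incentive-Compatible Mechanisms

In this subsection the *service is fixed*: every $A_t$ is a singleton, so only exit is at stake. We drop the allocation from the notation and normalize $u_t(0)=0$, so that $R_t=u_t$.

Suppose that $L_t'>0$ on $[0,1]$ for all $t<T$. Let $M_T=0$ and $M_t=L_t+P_tM_{t+1}$. Thus $L_t$ is the value of staying one more period, and $M_t$ is the value of staying until $T$. Define
$$K_t=\max_x\frac{M_t'(x)}{L_t'(x)},\qquad \Gamma_t=\max_{x,x',y,z}\frac{f_t(z|x)\,f_t(y|x')}{f_t(y|x)\,f_t(z|x')},\qquad \Gamma_1=1.$$
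Both constants are at least one. Put $h_t=w_t+P_ts_{t+1}$ and $h_t^-=\max(-h_t,0)$. Then (1) becomes
$$J=\mathbb E\,s_1(\theta_1)+\sum_{t<T}\int h_tg_t .$$

**Proposition 2.** *Suppose that the service is fixed and that $L_t'>0$ for all $t<T$.*

1. *For every DIC mechanism, with survival densities $g_t$, there is a lottery over threshold policies whose survival densities satisfy*
$$g_t\le\tilde g_t\le K_t\Gamma_t\,g_t\quad\text{a.e., for all }t<T. \tag{3}$$
2. *For every objective, the best posted price falls short of that mechanism by at most $\sum_{t<T}(K_t\Gamma_t-1)\int h_t^-g_t$.*
3. *The factor in (3) is sharp. Let $T\ge3$, $0<\lambda<1$, $u_t=0$, $v_t(x)=x$ and*
$$f_t(y|x)=1+\lambda(2x-1)(2y-1). \tag{4}$$
*For every $C<K_2\Gamma_2$, there are an initial density and a DIC mechanism such that no lottery over threshold policies satisfies $g_2\le\tilde g_2\le Cg_2$ a.e.*

*Proof.* See Appendix C.

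The constant $K_t$ measures how far promises about the future can relax today's monotonicity constraint. The constant $\Gamma_t$ measures how far yesterday's report can reshape today's survivors.

The bound need not deteriorate with the horizon. Suppose that $\delta^tm\le L_t'\le\delta^t\bar m$, and that $\mathbb E[\theta_{t+1}|\theta_t=x]$ has slope at most $\kappa<1/\delta$. Assumption 2 gives $(P_t\psi)'\le\kappa\max\psi'$ for non-decreasing $C^1$ functions $\psi$. Hence $K_t\le\bar m/(m(1-\delta\kappa))$ for every $T$.

**Corollary 2.** *Under the hypotheses of Proposition 2, a posted price is optimal among all DIC mechanisms for every objective if and only if $\theta_1,\dots,\theta_{T-1}$ are independent.*

*Proof.* See Appendix D.

## 6 Principal's Optimal Mechanism Design

We return to general allocation sets and fix the objective. For a threshold policy $(\alpha,\eta)$, let $W_t(x)$ be the surplus from continuing in state $x$. Thus $W_T=0$ and
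$$W_t=w_t+P_t\big[s_{t+1}(\cdot,\alpha_{t+1}(\cdot))+\mathbf 1\{\cdot>\eta(t+1)\}\,W_{t+1}\big].$$
Each $W_t$ is continuous.

The best threshold policy may retain states with $W_t<0$, because it cannot drop them without dropping all lower states. It may also pool allocations. These are the familiar forms of ironing.

**Proposition 3.** *Let the threshold policy $(\alpha,\eta)$ be optimal among all DIC mechanisms. Let $k<T$ be a period such that*

- *(a) $\eta(j)<1$ for all $j\le k$, and $\eta(k)>0$;*
- *(b) $F_j(y|x)$ is strictly decreasing in $x$ for $0<y<1$ and $2\le j\le k$, and $L_k'(\eta(k))>0$.*

*Then, for every $t<k$, we have $W_t\ge0$ on $(\eta(t),1]$, and $\alpha_t(x)$ maximizes $s_t(x,\cdot)$ for almost every $x>\eta(t)$.*

*Proof.* See Appendix E.

A small change in an optimal interior threshold has no first-order effect on surplus. Its value to the agent, however, depends to first order on his current state. A menu of such changes therefore sorts the retained agents at negligible cost, and a small lottery can then correct any inefficient decision about them.

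The conclusion does not extend to states below the threshold. For a counterexample, take a fixed service with $T=3$, $L_t'>0$, $h_2(x)=x-\frac12$ and $\eta(2)=\frac12$. Choose $w_1$ so that $W_1$ is positive on $[0,\frac14)$ and $(\frac12,1]$, negative on $(\frac14,\frac12)$, and
$$K_1\int_0^{1/4}W_1f_1\le-\int_{1/4}^{1/2}W_1f_1 .$$
The period-2 threshold is efficient. Hence any DIC mechanism with continuation probability $q_1$ has $J\le\mathbb E s_1+\int q_1W_1f_1$. By inequality (7) in Appendix C, the interval $[0,\frac12]$ contributes at most zero to this integral. So $\eta(1)=\frac12$ is optimal, although it dismisses profitable states.

This asymmetry disappears when the allocation itself separates the states.

**Proposition 4.** *Let $(\alpha,\eta)$ be a threshold policy with $\eta(t)<1$ for all $t<T$, and let $\alpha_t(x)$ maximize $s_t(x,\cdot)$ for all $t$ and $x$. Suppose that, for some $m>0$,*
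$$\partial_1u_t(x,\alpha_t(r'))-\partial_1u_t(x,\alpha_t(r))\ge m(r'-r)\quad\text{for all }x,\ r<r',\ t<T. \tag{5}$$
*Then $(\alpha,\eta)$ is optimal among DIC mechanisms if and only if it would be optimal were the states public.*

*Proof.* See Appendix F.

Condition (5) holds, for example, if $u_t(x,a)=xa$ and the efficient allocation has slope at least $m$.

### 6.1 Case Study

Consider a fixed service with $T=3$, $f_1=1$ and the kernel (4), where $0\le\lambda<1$. This kernel has monotone likelihood ratios. Let $u_t=s_t=0$, $v_t(x)=x$ and
$$w_1(x)=w_2(x)=h(x)=(x-\tfrac14)(\tfrac78-x).$$
Both light and heavy users are unprofitable.

Direct integration gives $\int_{1/4}^1h=\frac9{256}$ and $\int_{1/4}^1(2y-1)h(y)\,dy=0$. Hence the best second threshold is $\eta(2)=\frac14$, whatever the value of $\theta_1$, and
$$W_1(x)=h(x)+\tfrac9{256}=(x-x_-)(x_+-x),\qquad x_\pm=\frac{9\pm\sqrt{34}}{16}.$$
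Since $\int_{x_-}^1W_1>0$, the best first threshold is $\eta(1)=x_-$. The best posted price therefore induces the same thresholds for every $\lambda$, and it retains the unprofitable interval $(x_+,1]$.

By Corollary 1, this policy is optimal among monotone policies for every $\lambda$. By Corollary 2, it is optimal among all DIC mechanisms when $\lambda=0$. By Proposition 3, it is not optimal for any $\lambda>0$.

The improvement can be written down. Consider a contract that continues with probability $q$ in period 1 and charges $\zeta$ for continuing in period 2. Its value to the agent is affine in $\theta_1$, with slope $q(1+\lambda\Psi(\zeta))$, where $\Psi(\zeta)=\int_\zeta^12y(1-y)\,dy$. Give the reports above $x_+$ the contract
$$\zeta=\tfrac14-\varepsilon,\qquad q=\frac{1+\lambda\Psi(\frac14)}{1+\lambda\Psi(\frac14-\varepsilon)}.$$
It has the same slope as the original contract, so a suitable payment makes every type indifferent between the two. Dropping some heavy users gains surplus of order $\varepsilon$. Lowering their second threshold loses only $O(\varepsilon^2)$, because $h(\frac14)=0$.

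## 7 Conclusion

Whether posted exit prices suffice depends on the comparison class. Against monotone policies, they suffice for every principal exactly under backward monotonicity. Against all DIC mechanisms, with a fixed service and a marginal value of positive slope, they do so exactly under independence, and Proposition 2 bounds the loss otherwise.

We have not computed the optimal mechanism in the cases where posted prices fail. The improvements in Section 6 use lotteries. We have also not treated endogenous states or interim participation constraints.

## Appendix

### A Proof of Lemma 1

*Parts 1 and 2.* Under the spot tariff, reporting $r$ in state $x$ loses
$$\int_r^x\big[\partial_1u_t(z,\alpha_t(z))-\partial_1u_t(z,\alpha_t(r))\big]dz\ge0$$
relative to the truthful payoff $R_t(x)$. The report has no later effect.

If $V_{t+1}$ is bounded and non-decreasing, then $N_t$ in (2) is non-decreasing. It is therefore optimal to continue exactly when $x>\eta(t)$. The resulting value $V_t$ is again bounded and non-decreasing. Backward induction proves both parts.

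*Part 3.* Write $r^t$ for the report history, and set $V_{T+1}=0$. Suppose that $V_{t+1}(y;r^t)$ is bounded, is non-decreasing in $y$, and has increasing differences in $y$ and $r^t$. Put
$$U_t(x;r^t)=u_t(x,\alpha_t(r^t))+d_t(r^t)\big[v_t(x)+P_tV_{t+1}(\cdot\,;r^t)(x)\big].$$
By Assumptions 1–3, $\partial_1U_t$ is bounded, non-negative and non-decreasing in $r^t$. Define
$$V_t(x;r^{t-1})=\int_0^x\partial_1U_t(z;r^{t-1},z)\,dz,\qquad p_t=V_t(r_t;r^{t-1})-U_t(r_t;r^t). \tag{6}$$
Reporting $r$ in state $x$ then loses
$$\int_r^x\big[\partial_1U_t(z;r^{t-1},z)-\partial_1U_t(z;r^{t-1},r)\big]dz\ge0 .$$
The function $V_t$ inherits the properties assumed of $V_{t+1}$, which completes the induction. ∎

### B Proof of Proposition 1

We begin with two facts.

**Fact 1.** *For every objective, a best threshold policy exists. An outcome is that of a lottery over threshold policies if and only if, for every objective, it yields no more than the best threshold policy.*

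Identify allocation rules that agree almost everywhere, and give them the $L^1$ topology. By Helly's selection theorem, the threshold policies form a compact metric space. For every objective, $J$ is continuous on this space, so it attains its maximum. It also follows that the outcomes of lotteries form a convex weak\*-compact set of tuples of measures. The weak\*-continuous linear functionals are exactly those in (1). The separation theorem now gives Fact 1.

**Fact 2.** *Let $\eta(j)<1$ for $j<t$. Suppose that a lottery, with random thresholds $\tilde\eta$, has the same survival densities as $\eta$ in all periods $j<t$. Then $\tilde\eta(j)=\eta(j)$ almost surely for $j<t$. If $t<T$, its period-$t$ survival density is $b_t(y)\Pr(\tilde\eta(t)<y)$.*

Indeed, suppose that the thresholds agree before period $j$. Then the lottery's period-$j$ survival density is $b_j(y)\Pr(\tilde\eta(j)<y)$. If $j<t$, this equals $b_j(y)\mathbf 1\{y>\eta(j)\}$ almost everywhere. Since $b_j>0$, we get $\tilde\eta(j)=\eta(j)$ almost surely. Fact 2 follows by induction.

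**Statements 2 and 3 are equivalent.** This follows from Fact 1.

**Statement 1 implies statement 2.** Say that a monotone policy has *order $k$* if

- its decisions $\pi_t=(\alpha_t,d_t)$ depend only on $\theta_t$ for $t\le k$, and
- they depend only on $(\theta_k,\dots,\theta_t)$ for $t>k$.

Every monotone policy has order 1. A policy of order $T^*$ agrees almost everywhere with a threshold policy. It therefore suffices to replace a policy of order $k<T^*$ by a lottery over policies of order $k+1$ with the same outcome.

For $j\le k$, let $\eta(j)$ be the Lebesgue measure of $\{d_j=0\}$. Then $d_j=\mathbf 1\{\theta_j>\eta(j)\}$ except possibly at one point. If some $\eta(j)=1$, the periods after $k$ are reached with probability zero, and we replace their decisions by constants.

Otherwise, define the quantile function
$$Q(y,\omega)=\inf\{z\in[0,1]:B^\eta_{k+1}(z|y)\ge\omega\},\qquad 0<\omega<1 .$$
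By backward monotonicity, $Q$ is non-decreasing in $y$. Draw $\omega$ uniformly and independently before period 1. Keep $\pi_1,\dots,\pi_k$, and for $t>k$ put
$$\pi^\omega_t(\theta_{k+1},\dots,\theta_t)=\pi_t\big(Q(\theta_{k+1},\omega),\theta_{k+1},\dots,\theta_t\big).$$
For each $\omega$, this is a monotone policy of order $k+1$.

The outcome up to period $k$ and the event $\{\tau>k\}$ are unchanged. On this event, the density of $(\theta_k,\dots,\theta_T)$ is
$$b_k(\theta_k)\,\mathbf 1\{\theta_k>\eta(k)\}\prod_{j>k}f_j(\theta_j|\theta_{j-1}).$$
Hence the conditional law of $\theta_k$ given $\theta_{k+1},\dots,\theta_T$ is $B^\eta_{k+1}(\cdot|\theta_{k+1})$. Consequently, on $\{\tau>k\}$, the vectors
$$(\theta_k,\theta_{k+1},\dots,\theta_T)\quad\text{and}\quad\big(Q(\theta_{k+1},\omega),\theta_{k+1},\dots,\theta_T\big)$$
have the same law. The old policy applies the maps $\pi_t$ to the first vector, and the new policy applies them to the second. The outcomes after period $k$ therefore agree.

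The construction is jointly Borel in the states and in all seeds drawn so far. It can thus be iterated with independent seeds until order $T^*$ is reached.

**Statement 2 implies statement 1.** Fix $t$, $\eta$ and $z$ as in Definition 2.

First let $t<T$. Consider the monotone policy with constant allocations that follows $\eta$ before period $t$, sets $d_t=\mathbf 1\{\theta_{t-1}>z\}$, and stops afterwards. It has $g_t(y)=b_t(y)\,(1-B^\eta_t(z|y))$. By statement 2 and Fact 2, the continuous function $1-B^\eta_t(z|\cdot)$ agrees almost everywhere with a non-decreasing function. Hence it is non-decreasing.

Now let $t=T=T^*$. Follow $\eta$ before period $T$. Then allocate $\max A_T$ if $\theta_{T-1}>z$, and $\min A_T$ otherwise. The mean of $a_T$ given $\theta_T=y$ and $\tau=T$ is
$$\min A_T+(\max A_T-\min A_T)\,(1-B^\eta_T(z|y)).$$
By Fact 2, an equivalent lottery uses the thresholds $\eta$ almost surely. The same mean is therefore almost everywhere an average of non-decreasing allocation rules. The conclusion follows as before. ∎

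### C Proof of Proposition 2

**Step 1: approximate monotonicity.** Let $q_t(H,r)$ be the probability of continuing after public history $H$ and report $r$. We show that
$$q_t(H,x)\le K_t\,q_t(H,x')\qquad\text{for }x<x',\ t<T. \tag{7}$$

Let $\bar V_t(x;H)$ be the agent's value from period $t$ onward, less $u_t(x)$. Reporting $r$ and then behaving optimally yields, less $u_t(x)$,
$$U_t(x;H,r)=\mathbb E\Big[p_t+d_t\big(L_t(x)+P_t\bar V_{t+1}(\cdot\,;H')(x)\big)\Big].$$
The expectation is over the draw that follows $(H,r)$, and $H'$ is the resulting history. By DIC, $\bar V_t(x;H)=U_t(x;H,x)=\max_rU_t(x;H,r)$.

We claim that $\bar V_t(\cdot\,;H)$ and $M_t-\bar V_t(\cdot\,;H)$ are non-decreasing. At $t=T$ both are constant. Assume the claim at $t+1$, and let $\Delta$ denote the increment of a function from $x$ to $x'$. Assumption 2 gives, for every $r$,
$$q_t(H,r)\,\Delta L_t\le\Delta U_t(\cdot\,;H,r)\le q_t(H,r)\,\Delta M_t .$$
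The incentive constraints give $\Delta U_t(\cdot\,;H,x)\le\Delta\bar V_t\le\Delta U_t(\cdot\,;H,x')$. Therefore
$$0\le q_t(H,x)\,\Delta L_t\le\Delta\bar V_t\le q_t(H,x')\,\Delta M_t\le\Delta M_t .$$
This proves the claim at $t$. Since $\Delta L_t>0$ and $\Delta M_t\le K_t\Delta L_t$, it also proves (7).

**Step 2: the lottery.** Let $\nu_t$ be the law of the truthful public history before period $t$, restricted to $\{\tau\ge t\}$. Let $x(H)$ be the last report in $H$. With the convention $f_1(y|x)=f_1(y)$, we use the version
$$g_t(y)=\int f_t(y|x(H))\,q_t(H,y)\,\nu_t(dH).$$
By (7), for $z\le y$,
$$g_t(z)\le K_t\max_x\frac{f_t(z|x)}{f_t(y|x)}\;g_t(y). \tag{8}$$

Starting from $\tilde b_1=f_1$, define recursively
$$\tilde q_t(y)=\sup_{z\le y}\frac{g_t(z)}{\tilde b_t(z)},\qquad \tilde g_t=\tilde q_t\tilde b_t,\qquad \tilde b_{t+1}(y)=\int\tilde g_t(x)f_{t+1}(y|x)\,dx .$$
Each $\tilde b_t$ is either everywhere positive or identically zero. In the second case, put $\tilde q_t=0$.

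We have $g_1\le\tilde b_1$. If $g_t\le\tilde b_t$, then $\tilde q_t\le1$ and $g_t\le\tilde g_t$. It follows that
$$g_{t+1}(y)\le\int g_t(x)f_{t+1}(y|x)\,dx\le\tilde b_{t+1}(y).$$
By induction, every $\tilde q_t$ is a non-decreasing function with values in $[0,1]$, and $g_t\le\tilde g_t$.

Draw the thresholds independently, with $\Pr(\tilde\eta(t)<y)=\tilde q_t(y)$ for almost every $y$. This lottery has survival densities $\tilde g_t$. When $\tilde b_t>0$, we have $\tilde b_t(y)/\tilde b_t(z)\le\max_{x'}f_t(y|x')/f_t(z|x')$. Together with (8), this gives
$$\tilde g_t(y)=\sup_{z\le y}g_t(z)\frac{\tilde b_t(y)}{\tilde b_t(z)}\le K_t\Gamma_t\,g_t(y).$$
This proves part 1.

Replacing the mechanism by the lottery changes $J$ by
$$\sum_{t<T}\int h_t(\tilde g_t-g_t)\ge-\sum_{t<T}(K_t\Gamma_t-1)\int h_t^-g_t .$$
The best threshold policy does at least as well as the lottery. This proves part 2.

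**Step 3: sharpness.** Under (4), $\mathbb E[\theta_{t+1}|\theta_t=x]$ is affine with slope $\kappa=\lambda/3$. Hence $L_t(x)=x$, the function $M_2$ is affine with slope $K_2$, and $\Gamma_2=\big(\frac{1+\lambda}{1-\lambda}\big)^2$.

Define a period-2 menu with two options:

- continue, and stop in period 3;
- continue with probability $1/K_2$, and in that case stay until $T$.

Both have slope 1 in $\theta_2$, so payments can make both worth exactly $\theta_2$. Assign the first to $\theta_2<\frac12$ and the second to $\theta_2\ge\frac12$.

In period 1, offer two options:

- continue, and stop in period 2;
- proceed to the period-2 menu with probability $\frac12$, and stop otherwise.

Their slopes in $\theta_1$ are $1$ and $(1+\kappa)/2<1$. Price them so that type $\varepsilon$ is indifferent. The types below $\varepsilon$ then take the second option.

Let $x_\varepsilon=\mathbb E[\theta_1|\theta_1<\varepsilon]$ and $\bar x=\mathbb E\theta_1$. Since $f_2$ is affine in $x$, the density $g_2(y)$ is a positive constant times $f_2(y|x_\varepsilon)$ for $y<\frac12$. For $y\ge\frac12$, it is the same expression divided by $K_2$. The unconditional density of $\theta_2$ is $f_2(y|\bar x)$.

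For any lottery over threshold policies,
$$\frac{\tilde g_2(y)}{f_2(y|\bar x)}=\mathbb E_{\tilde\eta}\Big[\mathbf 1\{y>\tilde\eta(2)\}\,\Pr\big(\theta_1>\tilde\eta(1)\mid\theta_2=y\big)\Big].$$
This is non-decreasing in $y$, because (4) has monotone likelihood ratios. Thus $g_2\le\tilde g_2\le Cg_2$ implies, for almost all $z<\frac12<y$,
$$C\ge K_2\,\frac{f_2(z|x_\varepsilon)\,f_2(y|\bar x)}{f_2(y|x_\varepsilon)\,f_2(z|\bar x)} .$$
Let $z\to0$ and $y\to1$. Then take $\varepsilon$ small and choose $f_1$ with $\bar x$ close to 1. The right side approaches $K_2\Gamma_2$. ∎

### D Proof of Corollary 2

If $\theta_1,\dots,\theta_{T-1}$ are independent, then $K_t=\Gamma_t=1$ for all $t<T$. Part 2 of Proposition 2 shows that a posted price is optimal.

Otherwise, $f_{t+1}(y|x)$ depends on $x$ for some $t\le T-2$. By Assumption 2, $F_{t+1}(\cdot|1)$ dominates $F_{t+1}(\cdot|0)$ and differs from it. Since $L_{t+1}$ is strictly increasing, $P_tL_{t+1}(1)>P_tL_{t+1}(0)$.

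Let the agent continue in all periods before $t$. In period $t$, offer two options:

- continue, and stop in period $t+1$;
- pay $c$, stop now with probability $\varepsilon$, and otherwise stop in period $t+2$.

The second option exceeds the first in value by $(1-\varepsilon)P_tL_{t+1}(x)-\varepsilon L_t(x)-c$. For small $\varepsilon>0$ and a suitable $c$, this is negative near $x=0$ and positive near $x=1$. The continuation probability is then $1$ near $0$ and $1-\varepsilon$ near $1$.

By Fact 2, no lottery over threshold policies has this outcome. By Fact 1, it beats every threshold policy for some objective. ∎

### E Proof of Proposition 3

Fix $t<k$.

**Step 1: the later threshold.** As a function of $\eta(k)$ alone, $J$ is a constant plus $\int_{\eta(k)}^1b_kW_k$. By (a), $b_k>0$ and $\eta(k)$ is interior. Optimality therefore gives $W_k(\eta(k))=0$.

**Step 2: a family of continuations.** The function $N_k-L_k$ is non-decreasing, so $N_k'(\eta(k))>0$ by (b). For small $\varepsilon\ge0$, define $\eta^\varepsilon(k)$ by $N_k(\eta^\varepsilon(k))=c_k-\varepsilon$. Then $0\le\eta(k)-\eta^\varepsilon(k)=O(\varepsilon)$.

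Leave the other thresholds unchanged, and let $V_j^\varepsilon$ and $N_j^\varepsilon$ be given by (2). We call the resulting posted-price mechanism for periods $t+1,\dots,T$ *continuation $\varepsilon$*. All error terms below are uniform in the state.

Continuation $\varepsilon$ changes a decision only when $\theta_k\in(\eta^\varepsilon(k),\eta(k)]$. The transition densities are bounded, and $W_k$ is continuous and vanishes at $\eta(k)$. The surplus from continuing in period $t$ is therefore
$$W_t(x)+o(\varepsilon). \tag{9}$$

We now compute the agent's gain. The difference $V_k^\varepsilon-V_k$ equals $\varepsilon\mathbf 1\{x>\eta(k)\}$ plus a term that is at most $\varepsilon$ and is supported on an interval of length $O(\varepsilon)$. For $t<j<k$, (2) gives
$$(V_j^\varepsilon-V_j)(x)=\big[(N_j^\varepsilon-N_j)(x)-(N_j^\varepsilon-N_j)(\eta(j))\big]\mathbf 1\{x>\eta(j)\}.$$
By backward induction, $N_j^\varepsilon-N_j=\varepsilon S_j+O(\varepsilon^2)$ for $t\le j<k$, where
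$$S_{k-1}=P_{k-1}\mathbf 1\{\cdot>\eta(k)\},\qquad S_{j-1}=P_{j-1}\Big[\big(S_j-S_j(\eta(j))\big)\mathbf 1\{\cdot>\eta(j)\}\Big].$$
By (a) and induction, each function to which $P$ is applied here is non-decreasing and is not almost everywhere constant. By (b), each $S_j$ is therefore continuous and strictly increasing. Write $S=S_t$, so that
$$N_t^\varepsilon=N_t+\varepsilon S+O(\varepsilon^2). \tag{10}$$

**Step 3: a menu in period $t$.** Suppose that the conclusion fails in period $t$. Then there are a continuity point $x_0\in(\eta(t),1)$ of $\alpha_t$ and a decision $(a^*,d^*)$ such that
$$G(x)=s_t(x,a^*)+d^*W_t(x)-s_t(x,\alpha_t(x))-W_t(x)$$
is positive at $x_0$. Indeed, if $W_t$ is negative somewhere above $\eta(t)$, choose $x_0$ with $W_t(x_0)<0$ and take $(a^*,d^*)=(\alpha_t(x_0),0)$. Otherwise choose $x_0$ where the allocation is not a maximizer, and take a better allocation $a^*$ with $d^*=1$.

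Since $G$ is continuous at $x_0$, there are $\gamma>0$ and points $\eta(t)<x_1<x_2<x_3<x_4<1$ with $G\ge\gamma$ on $[x_1,x_4]$. Let $I\subset(x_2,x_3)$ be a closed interval of positive length.

Take a large number $n$ and a small $\varepsilon>0$. In period $t$, the agent may use the spot tariff and stop, as before. He may instead choose one of three options.

- **Option 0.** Use the spot tariff, pay $c_t$, and enter continuation $0$.
- **Option 1.** Pay $\varepsilon nS(x_2)$. With probability $\varepsilon$, receive $(a^*,d^*)$ with no further period-$t$ payment, followed by continuation $0$ if $d^*=1$. With probability $1-\varepsilon$, use the spot tariff, pay $c_t$, and enter continuation $n\varepsilon$.
- **Option 2.** Use the spot tariff, pay $c_t+\varepsilon n\,(S(x_2)+S(x_3))$, and enter continuation $2n\varepsilon$.

The spot report is truthful under every option. Let $Y_i(x)$ be the value of option $i$. Then $Y_0=R_t+N_t-c_t$. The function $e=u_t(\cdot,a^*)+d^*N_t-Y_0$ is bounded and does not depend on $n$ or $\varepsilon$. For fixed $n$, (10) gives
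$$\begin{aligned}
Y_1-Y_0&=\varepsilon\big[n(S-S(x_2))+e\big]+O(\varepsilon^2),\\
Y_2-Y_0&=\varepsilon n\big[2S-S(x_2)-S(x_3)\big]+O(\varepsilon^2),\\
Y_1-Y_2&=\varepsilon\big[n(S(x_3)-S)+e\big]+O(\varepsilon^2).
\end{aligned}$$

Since $S$ is strictly increasing, we can fix $n$ so large that the following hold for all small $\varepsilon$.

- On $[0,x_1]$, option 0 beats options 1 and 2, so the agent behaves as before.
- On $[x_4,1]$, option 2 beats option 1.
- On $I$, option 1 beats options 0 and 2.

Above $x_1$, option 0 is at least as good as stopping, and we break ties against stopping. The set of states that choose option 1 thus contains $I$ and lies in $[x_1,x_4]$.

**Step 4: the improvement.** The value of each option, and of stopping, is bounded and non-decreasing in $x$. So is their maximum. By part 2 of Lemma 1, the menu can be preceded by the original policy in the periods before $t$. The density $b_t$ is then unchanged.

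By (9), a state that chooses option 1 changes the surplus by $\varepsilon G(x)+o(\varepsilon)$. A state that chooses option 2 changes it by $o(\varepsilon)$. All other states leave it unchanged. Hence $J$ rises by at least
$$\varepsilon\gamma\int_Ib_t-o(\varepsilon),$$
which is positive for small $\varepsilon$. This contradicts optimality. ∎

### F Proof of Proposition 4

A threshold policy that is optimal with public states is optimal among DIC mechanisms, because it is implementable by Lemma 1.

For the converse, it suffices to show that $W_t\ge0$ above $\eta(t)$ and $W_t\le0$ below $\eta(t)$, for every $t<T$. Since the allocation is efficient, $(\alpha,\eta)$ then solves the Bellman equation of the problem with public states.

Suppose that $W_t$ has strictly the wrong sign on an open interval that lies on one side of $\eta(t)$. Let $\beta\ge0$ be a non-zero $C^1$ function supported in that interval. Put
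$$q(r)=\mathbf 1\{r>\eta(t)\}\mp\varepsilon\beta(r),$$
with the minus sign if the interval lies above $\eta(t)$. For small $\varepsilon$, this is a probability.

In period $t$, allocate $\alpha_t(r)$ and continue with probability $q(r)$ into the original posted-price mechanism. Before the period-$t$ payment, the agent's payoff is
$$U(x;r)=u_t(x,\alpha_t(r))+q(r)N_t(x).$$
We have $\partial_1U\ge0$. For $r<r'$, (5) gives
$$\partial_1U(x;r')-\partial_1U(x;r)\ge\big(m-\varepsilon\max|\beta'|\,\max N_t'\big)(r'-r),$$
which is non-negative for small $\varepsilon$. The payment in (6) therefore makes truthful reporting optimal, and it gives the agent a bounded non-decreasing value.

By part 2 of Lemma 1, the earlier periods can follow the original policy. Then $J$ rises by $\varepsilon\int\beta\,|W_t|\,b_t>0$, which contradicts optimality. ∎

## References

Birkhoff G (1957) Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85.

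Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.

Derman C, Strauch RE (1966) A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics* 37.

Garrett D, Pavan A, Toikka J (2018) Robust predictions in dynamic screening. Working paper.

Gershkov A, Goeree JK, Kushnir A, Moldovanu B, Shi X (2013) On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81.

Krähmer D, Strausz R (2016) Optimality of sequential screening with multiple units and ex post participation constraints. *Economics Letters* 142.

Kruse T, Strack P (2015) Optimal stopping with private information. *Journal of Economic Theory* 159.

Kruse T, Strack P (2019) An inverse optimal stopping problem for diffusion processes. *Mathematics of Operations Research* 44. arXiv:1406.0209.

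Li H, Shi X (2025) Stochastic sequential screening. Working Paper 793, University of Toronto.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6.

Pavan A, Segal I, Toikka J (2014) Dynamic mechanism design: a Myersonian approach. *Econometrica* 82.

Riley J, Zeckhauser R (1983) Optimal selling strategies: when to haggle, when to hold firm. *Quarterly Journal of Economics* 98.

Riordan MH, Sappington DEM (1988) Optimal contracts with public ex post information. *Journal of Economic Theory* 45.

Yang F, Yang KH (2025) Multidimensional monotonicity and economic applications. arXiv:2502.18876.

Zhang T, Zhu Q (2019) On incentive compatibility in dynamic mechanism design with exit option in a Markovian environment. arXiv:1909.13720.

Zhang T, Zhu Q (2023) A dynamic adverse selection multiagent model with off-menu actions. arXiv:2304.06842.
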